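\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\bx}{\mathbf x}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large Null controllability of the clamped thermoelastic plate by the boundary temperature alone}
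\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear thermoelastic plate with clamped edge on an arbitrary smooth bounded domain $\Omega\subset\R^n$, $n\ge2$, with rotational inertia $\rho\ge0$ and all other coefficients equal to one. The only control is the temperature on the whole boundary. For $\rho=0$ we prove that every state of finite energy can be brought to rest, in any time, by a square integrable control. For $\rho>0$ the same holds for every state in the domain of the generator, in any time $T>\sqrt\rho\,T_\Omega$, where $T_\Omega$ is the boundary observability time of the wave equation. In this case the domain of the generator cannot be replaced by that of a lower fractional power, and for convex domains with positively curved boundary the threshold $\sqrt\rho\,\diam\Omega$ is sharp. As an application, the infinite horizon Linear-Quadratic problem with weight $e^{2\sigma t}$ has finite cost for all data of finite energy if and only if $2\rho\sigma<1$.
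\end{abstract}

\section*{Introduction}

{\bf Historical background and motivation. }
Acquistapace, Bucci and Lasiecka \cite{abl05,abl13} developed a theory of the Linear-Quadratic (LQ) problem for composite systems of hyperbolic and parabolic equations. Their guiding example is a clamped Kirchhoff plate, coupled with a heat equation and controlled through the boundary temperature. On the infinite horizon they assume that the free dynamics is exponentially stable, which is true for this plate \cite{al97}. The zero control then has finite cost, and one need not ask what the control can achieve. That question comes first as soon as a terminal state or a decay rate is prescribed: can a vibrating plate be stopped merely by heating and cooling its edge?

The structure found in \cite{bl04,abl05t,abl13} shows that the effect of such a control is weak. The dual observation is the heat flux through the edge. It is a sum $F+G$, where $F$ behaves as for a heat equation and $G$ is a smoothed version of the bending moment on the edge. Optimal control requires upper bounds for $F$ and $G$. Controllability requires lower bounds, and a way of telling the two contributions apart.

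\smallskip
The controllability results known to us use more controls, interior controls, or a special geometry. With rotational inertia, de Teresa and Zuazua \cite{tz96} control the displacement exactly and the temperature approximately, by a force acting near the edge. Avalos and Lasiecka \cite{al00}, and Eller, Lasiecka and Triggiani \cite{elt00}, obtain conclusions of this kind with mechanical and thermal boundary controls together. Avalos \cite{av00} uses thermal control only, but distributed over the whole plate. Without rotational inertia, hinged plates are null controllable by one localized interior control \cite{bn02,mi07}. Results with one boundary control concern beams \cite{hz97} and product domains \cite{ls06}, where variables can be separated.

The difficulty is a general one. For parabolic systems in several dimensions with fewer boundary controls than equations, null controllability has been obtained in cylinders \cite{bbgo14} and for special couplings of order zero \cite{abl13x}. For heat--wave systems in several dimensions, boundary control of the heat component is described as largely open in \cite{lpt26}.

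\medskip
{\bf Present work. }
We answer the question for the system of \cite[Section~5]{abl13}, with control on the whole boundary of any smooth bounded domain, both with and without rotational inertia. Three facts make this possible.
\begin{enumerate}
\item[(i)] No eigenfunction has zero heat flux on the boundary. This is not an instance of Cauchy uniqueness, since only four of the six Cauchy data vanish. We factor the system into three Helmholtz equations and show that their three parameters cannot be pairwise compatible. Each pair is written as a fourth order problem, as is done for interior transmission eigenvalues \cite{rs91}.
\item[(ii)] The parabolic part of the dynamics, which is all of it when $\rho=0$, satisfies a resolvent estimate with the heat flux as observation.
\item[(iii)] When $\rho>0$, the smoothing that produces $G$ can be inverted at high frequency with the loss of one time derivative. The bending moment is thus recovered from the heat flux, and the problem reduces to the observability of the wave equation.
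\end{enumerate}
The plan of treating the two parts separately and joining them by compactness comes from Lebeau and Zuazua \cite{lz98}; see \cite{ol26} for a recent abstract treatment. The splitting that we use is a variant of the structural decomposition of Lasiecka and Triggiani \cite{lt00}. To pass from (ii) to observability we need a resolvent criterion like that of Duyckaerts and Miller \cite{dm12}, for generators which are not self-adjoint. We prove the version we need by the division method of Skoda \cite{sk72} (compare \cite{tw09}), followed by a Gevrey argument as in \cite{mrr14}.

\medskip
{\bf Paper outline. }
Section~\ref{s:one} states the problem and Theorem~\ref{t:main}. Section~\ref{s:two} proves (i) and collects two tools. Sections~\ref{s:three} and~\ref{s:four} treat (ii) and (iii). Section~\ref{s:five} proves controllability for $\rho>0$ and its sharpness. Section~\ref{s:six} returns to the LQ-problem. The resolvent criterion is proved in the Appendix.

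\section{The mathematical problem. Main results}\label{s:one}

\begin{assumption}\label{h:one}
$\Omega\subset\R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$ and outward unit normal $\nu$, and $\rho\ge0$.
\end{assumption}

We study the system
\begin{equation}\label{e:system}
\begin{cases}
w_{tt}-\rho\Delta w_{tt}+\Delta^2w+\Delta\theta=0&\text{in }(0,\infty)\times\Omega,\\
\theta_t-\Delta\theta-\Delta w_t=0&\text{in }(0,\infty)\times\Omega,\\
w=\partial_\nu w=0,\quad\theta=u&\text{on }(0,\infty)\times\Gamma,\\
(w,w_t,\theta)|_{t=0}=y_0 .
\end{cases}
\end{equation}
All spaces are complex. The control space is $U=L^2(\Gamma)$. The state space is $Y=H^2_0\times H^1_0\times L^2$ if $\rho>0$ and $Y=H^2_0\times L^2\times L^2$ if $\rho=0$, with
\[
\|(w,v,\theta)\|^2=\|\Delta w\|^2+\|v\|^2+\rho\|\nabla v\|^2+\|\theta\|^2 .
\]
Put $M=I-\rho\Delta$; for $\rho>0$ its inverse is taken with Dirichlet conditions. The free dynamics is generated by
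\[
A(w,v,\theta)=\big(v,\,-M^{-1}(\Delta^2w+\Delta\theta),\,\Delta\theta+\Delta v\big)
\]
on $\cD(A)=(H^m\cap H^2_0)\times H^2_0\times(H^2\cap H^1_0)$, where $m=3$ if $\rho>0$ and $m=4$ if $\rho=0$. The following facts are standard. The semigroup $e^{At}$ is contractive, $A^{-1}$ is compact, and
\begin{equation}\label{e:diss}
\re(Ax,x)=-\|\nabla\theta\|^2,\qquad A^*=\cJ A\cJ,\qquad \cJ(w,v,\theta):=(w,-v,\theta).
\end{equation}
For $\rho=0$ the semigroup is analytic \cite{lr95}.

Let $\cC(w,v,\theta)=\partial_\nu\theta|_\Gamma$. By Green's formula, \eqref{e:system} is the equation $y'=Ay+Bu$ for $y=(w,w_t,\theta)$, with $B^*=-\cC$. For $u\in L^2_{\rm loc}([0,\infty);U)$ we use the mild solution, which is continuous with values in $[\cD(A^*)]'$. It also belongs to $L^2_{\rm loc}([0,\infty);Y)$, by Lemma~\ref{l:L} below.

\begin{problem}\label{p:null}
Given $y_0\in Y$ and $T>0$, find $u\in L^2(0,T;U)$ such that $y(T)=0$.
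\end{problem}

Two lengths enter the answer. The first, $\ell_\Omega$, is the supremum of the lengths of the segments contained in $\Omega$. The second, $T_\Omega$, is the infimum of the times $T$ for which all finite energy solutions of $\phi_{tt}=\Delta\phi$, $\phi|_\Gamma=0$, satisfy
\begin{equation}\label{e:wave}
\|\nabla\phi(0)\|^2+\|\phi_t(0)\|^2\le c\int_0^T\|\partial_\nu\phi\|_U^2\,dt .
\end{equation}
One has $T_\Omega\le2R$ if $\Omega$ lies in a ball of radius $R$ \cite{ko94}. If $\Omega$ is convex and $\Gamma$ has positive principal curvatures, then $T_\Omega=\ell_\Omega=\diam\Omega$ \cite{blr92}.

\subsection{Statement of the main results}

\begin{theorem}\label{t:main}
Under Assumption~\ref{h:one} the following statements hold.
\begin{enumerate}
\item[S1.] Let $\rho=0$ and $T>0$. Problem~\ref{p:null} has a solution for every $y_0\in Y$, with $\|u\|_{L^2(0,T;U)}\le c_T\|y_0\|$.
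\item[S2.] Let $\rho>0$ and $T>\sqrt\rho\,T_\Omega$. Problem~\ref{p:null} has a solution for every $y_0\in\cD(A)$, with $\|u\|_{L^2(0,T;U)}\le c_T\|Ay_0\|$.
\item[S3.] Let $\rho,T$ be as in S2, let $y_0$ and $(w^1,v^1,\theta^1)$ belong to $\cD(A)$, and let $\epsilon>0$. There is $u\in L^2(0,T;U)$ such that
\[
w(T)=w^1,\qquad w_t(T)=v^1,\qquad\|\theta(T)-\theta^1\|_{H^2}<\epsilon .
\]
\item[S4.] Let $\rho>0$ and $T<\sqrt\rho\,\ell_\Omega$. Problem~\ref{p:null} has no solution for some $y_0\in\cD(A)$.
\item[S5.] Let $\rho>0$, $T>0$ and $0\le\beta<1$. Problem~\ref{p:null} has no solution for some $y_0\in\cD((-A)^\beta)$.
\item[S6.] For $\sigma\ge0$ consider the functional
\[
J_\sigma(u)=\int_0^\infty e^{2\sigma t}\big(\|y(t)\|^2+\|u(t)\|_U^2\big)\,dt .
\]
Its infimum is finite for every $y_0\in Y$ if and only if $2\rho\sigma<1$. For $y_0\in\cD(A)$ it is finite for every $\sigma$.
\end{enumerate}
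\end{theorem}

\begin{remarks}
(i) By S1, S2 and S4, on a convex domain with positively curved boundary the infimum of the control times is $\sqrt\rho\,\diam\Omega$, for every $\rho\ge0$. On a general domain we only place it between $\sqrt\rho\,\ell_\Omega$ and $\sqrt\rho\,T_\Omega$.

(ii) In S2 one can reach rest from any $y_0\in Y$ if the control may be the time derivative of an $L^2$ function. Steer $A^{-1}y_0$ to rest by a control supported inside $(0,T)$, and differentiate the solution in time.

(iii) We do not treat controls supported on a part of $\Gamma$, nor other values of the thermal and coupling coefficients. Lemma~\ref{l:cubic} depends on these values.
\end{remarks}

\subsection{Notation}

The symbol $\|\cdot\|$ is the norm of $L^2(\Omega)$ or of $Y$, and $\|x\|_k=\|A^kx\|$ for $k\in\mathbb Z$. We write $\langle s\rangle=(1+|s|^2)^{1/2}$, and $\lesssim$ for inequality up to a constant. Points of $\Omega$ are denoted by $\bx$. Elements of $\cD^\infty=\bigcap_k\cD(A^k)$ are smooth on $\overline\Omega$. For $\rho>0$, elliptic regularity gives by induction
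\begin{equation}\label{e:ell}
\|w\|_{H^{k+2}}+\|v\|_{H^{k+1}}+\|\theta\|_{H^{k+1}}\lesssim\|(w,v,\theta)\|_k,\qquad k\ge1 .
\end{equation}
With a state $(w,v,\theta)$, or a free solution $e^{At}x=(w,w_t,\theta)$, we associate
\[
q=\Delta w,\qquad z=\theta+v,\qquad h=q|_\Gamma,\qquad g=\partial_\nu\theta=\partial_\nu z .
\]
For free solutions, \eqref{e:system} gives
\begin{equation}\label{e:three}
\Delta z=\theta_t,\qquad\Delta\theta=\theta_t-q_t,\qquad\Delta q=\rho q_{tt}+q_t-z_t .
\end{equation}
By \eqref{e:diss} and the range inclusion lemma \cite[Proposition~12.1.2]{tuw09}, Problem~\ref{p:null} is solvable for all $y_0\in\cD((-A)^\beta)$ if and only if
\begin{equation}\label{e:obs}
\|(-A)^{-\beta}e^{AT}x\|\lesssim\|g\|_{L^2(0,T;U)},\qquad x\in\cD(A).
\end{equation}
In that case $u$ can be chosen with $\|u\|_{L^2(0,T;U)}\lesssim\|(-A)^\beta y_0\|$.

\section{Eigenfunctions and resolvents: preliminary results}\label{s:two}

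\subsection{Every eigenfunction is observed}

\begin{lemma}\label{l:cubic}
If $\re\zeta\le0$, the equation
\begin{equation}\label{e:cubic}
k^3-(1+\zeta)k^2+(2+\zeta)k-1=0
\end{equation}
has exactly one root, counted with multiplicity, in the sector $|\arg k|<\pi/3$. For $\zeta=0$ the roots are $k_1\in(0,1)$ and $k_{2,3}=|k_2|e^{\pm i\gamma}$, with $\pi/3<\gamma<\pi/2$.
\end{lemma}

\begin{proof}
For $\zeta=0$ the polynomial is increasing on $\R$ and changes sign in $(0,1)$. So it has one real root $k_1\in(0,1)$. The other two have real part $(1-k_1)/2\in(0,1/2)$ and modulus $k_1^{-1/2}>1$. This proves the second assertion.

In general $0$ and $1$ are not roots, and \eqref{e:cubic} reads $\zeta=k+1/k+1/(k-1)$. For $k=re^{\pm i\pi/3}$, $r>0$, the real part of the right hand side is
\[
\frac{r^4+(1-r)^3}{2r(r^2-r+1)}>0 .
\]
Hence no root meets the boundary of the sector while $\re\zeta\le0$, and the number of roots inside it is constant.
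\end{proof}

\begin{proposition}\label{p:eigen}
Let $\rho\ge0$. If $Ax=sx$ and $\cC x=0$, then $x=0$.
\end{proposition}

\begin{proof}
Suppose $x\ne0$. Then $s\ne0$ and $\re s\le0$. Replace $\partial_t$ by $s$ in \eqref{e:three} and eliminate $\theta$ and $q$. This gives $p(\Delta)z=0$, where
\begin{equation}\label{e:p}
p(\lambda)=\lambda(\lambda-s)(\lambda-\rho s^2-s)-s^3 .
\end{equation}
The roots $\lambda_1,\lambda_2,\lambda_3$ of $p$ satisfy
\begin{equation}\label{e:vieta}
\lambda_1\lambda_2\lambda_3=s^3,\qquad\lambda_1^{-1}+\lambda_2^{-1}+\lambda_3^{-1}=\rho+s^{-1},
\end{equation}
and the numbers $s/\lambda_j$ are the roots of \eqref{e:cubic} with $\zeta=\rho s$.

We have $z\ne0$, since otherwise $\theta=0$ and $sw=z-\theta=0$. Because $\cC x=0$, both $z$ and $\Delta z=s\theta$ belong to $H^2_0$. Let $\{i,j,l\}=\{1,2,3\}$ and $f=(\Delta-\lambda_l)z\in H^2_0$. Extending by zero and taking Fourier transforms, we see that $f\ne0$. Multiplying $(\Delta-\lambda_i)(\Delta-\lambda_j)f=0$ by $\bar f$ gives
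\[
\int_{\R^n}(|\xi|^2+\lambda_i)(|\xi|^2+\lambda_j)\,|\hat f(\xi)|^2\,d\xi=0 .
\]
Let $m_{ij}>0$ be the mean of $|\xi|^2$ for the probability measure proportional to $|\hat f|^2d\xi$. The variance is positive, so
\begin{equation}\label{e:pair}
(m_{ij}+\lambda_i)(m_{ij}+\lambda_j)\in(-\infty,0)\qquad\text{for all }i\ne j .
\end{equation}

Suppose first that some $\lambda_j$ is real. By \eqref{e:pair} all three are real and at most one is positive. By \eqref{e:vieta}, $s$ is real, hence negative, and therefore all three roots are negative. The numbers $s/\lambda_j$ are then all positive, contrary to Lemma~\ref{l:cubic}.

Otherwise \eqref{e:pair} places the three roots in the same open half-plane. After complex conjugation we may take it to be the upper one. Put $\beta_j=\arg\lambda_j\in(0,\pi)$. Adding a positive number to $\lambda_j$ decreases its argument, so \eqref{e:pair} gives $\beta_i+\beta_j>\pi$. By \eqref{e:vieta} we have $\im s>0$, so $\phi=\arg s\in[\pi/2,\pi)$. The numbers $\sum\beta_j$ and $3\phi$ lie in $[3\pi/2,3\pi)$ and are congruent modulo $2\pi$; hence they are equal. The arguments $\gamma_j=\phi-\beta_j$ of the numbers $s/\lambda_j$ thus have sum zero, and
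\[
\gamma_l>\phi-\pi,\qquad\gamma_l=\beta_i+\beta_j-2\phi>\pi-2\phi .
\]
Twice the first inequality plus the second gives $\gamma_l>-\pi/3$ for every $l$. As the sum is zero, at most one $\gamma_l$ is $\ge\pi/3$. So two roots of \eqref{e:cubic} lie in $|\arg k|<\pi/3$, again contrary to Lemma~\ref{l:cubic}.
\end{proof}

\subsection{A resolvent criterion}

For $\lambda\in\C$ put $d(\lambda)=\langle\lambda\rangle^{1/2}+\dist(\lambda,(-\infty,0])$. The next estimate is classical.

\begin{lemma}\label{l:helm}
For $z\in H^2\cap H^1_0$ and $\lambda\in\C$,
\[
d(\lambda)\|z\|\lesssim\|(\lambda-\Delta)z\|+\|\partial_\nu z\|_U .
\]
\end{lemma}

\begin{proof}
Let $-\mu^2$, $\mu\ge0$, be the point of $(-\infty,0]$ nearest to $\lambda$. By self-adjointness, $|\lambda+\mu^2|\,\|z\|\le\|(\lambda-\Delta)z\|$. Hence $f=-(\mu^2+\Delta)z$ satisfies $\|f\|\le2\|(\lambda-\Delta)z\|$. Rellich's identity
\[
2\|\nabla z\|^2=\int_\Gamma(\bx\cdot\nu)|\partial_\nu z|^2+\re(f,\,2\bx\cdot\nabla z+nz)
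\]
and Poincar\'e's inequality give $\|z\|_{H^1}\lesssim\|f\|+\|\partial_\nu z\|_U$. Finally $\mu^2\|z\|^2\le\|\nabla z\|^2+\|f\|\,\|z\|$, and $d(\lambda)\lesssim1+\mu+|\lambda+\mu^2|$.
\end{proof}

\begin{proposition}\label{p:criterion}
Let $A$ be the generator of an analytic semigroup on a Hilbert space $X$, with compact resolvent. Let $\cC\in\cL(\cD(A),U)$ annihilate no eigenvector of $A$. Given finitely many numbers $k_j\in\C\setminus\{0\}$, put $d_*(s)=\min_jd(s/k_j)$, and suppose that for large $|s|$
\begin{equation}\label{e:hautus}
d_*(s)\|x\|\lesssim\|(s-A)x\|+\langle s\rangle\|\cC x\|_U,\qquad x\in\cD(A).
\end{equation}
Then for every $\tau>0$
\[
\|e^{A\tau}x\|\le c_\tau\|\cC e^{A\cdot}x\|_{L^2(0,\tau;U)},\qquad x\in\cD(A).
\]
\end{proposition}

The proof is given in Appendix~\ref{a:one}.

\section{The parabolic dynamics}\label{s:three}

\subsection{The plate without rotational inertia}

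\begin{proposition}[Statement S1 of Theorem~\ref{t:main}]\label{p:S1}
If $\rho=0$, then \eqref{e:obs} holds with $\beta=0$ for every $T>0$.
\end{proposition}

\begin{proof}
By Propositions~\ref{p:eigen} and~\ref{p:criterion} it suffices to prove \eqref{e:hautus}, with $k_1,k_2,k_3$ as in Lemma~\ref{l:cubic}. Put $\lambda_j=s/k_j$.

1. We claim that for every $s\ne0$ there is a pair $i\ne j$ such that
\begin{equation}\label{e:coercive}
\big|\big((\lambda_j-\Delta)\psi,(\bar\lambda_i-\Delta)\psi\big)\big|\ge c\,\big(|s|^2\|\psi\|^2+\|\Delta\psi\|^2\big),\qquad\psi\in H^2_0,
\end{equation}
with $c>0$ independent of $s$. The inner product equals $m_2+(\lambda_i+\lambda_j)m_1+\lambda_i\lambda_jm_0$, where $m_0=\|\psi\|^2$, $m_1=\|\nabla\psi\|^2$, $m_2=\|\Delta\psi\|^2$, and $m_1^2\le m_0m_2$. By homogeneity and compactness it is enough to find, for each $s$ with $|s|=1$, a pair for which this expression has no zero with $m_0,m_1,m_2\ge0$, $m_1^2\le m_0m_2$ and $m_0+m_2=1$. There is no zero with $m_0=0$. Dividing by $m_0$, we need only
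\[
(m+\lambda_i)(m+\lambda_j)\notin(-\infty,0]\qquad\text{for all }m\ge0 .
\]
By symmetry let $\phi=\arg s\in[0,\pi]$. If $\phi\le2\pi/3$, then $\arg\lambda_1\in[0,2\pi/3]$ and $\arg\lambda_2=\phi-\gamma\in(-\pi/2,\pi/3)$, so the pair $(1,2)$ works. If $\phi>2\pi/3$, then $\lambda_2$ and $\lambda_3$ lie in opposite open half-planes, so the pair $(2,3)$ works.

2. Let $(s-A)x=f=(f_1,f_2,f_3)$, and suppose first that $\cC x=0$. Then $v,\theta\in H^2_0$, and
\[
sq-\Delta v=\Delta f_1,\qquad sv+\Delta q+\Delta\theta=f_2,\qquad s\theta-\Delta\theta-\Delta v=f_3 .
\]
Using $k_j^3-k_j^2+2k_j-1=0$, one checks that $\phi_j=q-k_jv-(1+k_j^2)\theta$ satisfies
\[
(\lambda_j-\Delta)\phi_j=G_j,\qquad\|G_j\|\lesssim\|f\| .
\]
Moreover $\|x\|\lesssim\sum\|\phi_j\|$, since the $k_j$ are distinct. All differences $\phi_i-\phi_j$ belong to $H^2_0$, and
\begin{equation}\label{e:difference}
(\lambda_j-\Delta)(\phi_i-\phi_j)=(\lambda_j-\lambda_i)\phi_i+G_i-G_j .
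\end{equation}
Take the pair of Step 1 and $\psi=\phi_i-\phi_j$. Since $(\phi_i,(\bar\lambda_i-\Delta)\psi)=(G_i,\psi)$, \eqref{e:coercive} and \eqref{e:difference} give $|s|\|\psi\|+\|\Delta\psi\|\lesssim\|f\|$. By \eqref{e:difference} again, $|s|(\|\phi_i\|+\|\phi_j\|)\lesssim\|f\|$. For the remaining index $l$, \eqref{e:difference} now gives $\|(\lambda_l-\Delta)(\phi_i-\phi_l)\|\lesssim\|f\|$. Lemma~\ref{l:helm} yields $d(\lambda_l)\|\phi_i-\phi_l\|\lesssim\|f\|$. Thus $d_*(s)\|x\|\lesssim\|f\|$ for $|s|\ge1$.

3. In general put $g=\cC x$. There is $\vartheta\in H^2\cap H^1_0$ with $\partial_\nu\vartheta=g$ and
\[
\|\vartheta\|_{H^2}+|s|\|\vartheta\|\lesssim\|g\|_{H^{1/2}(\Gamma)}+|s|^{1/4}\|g\|_U .
\]
(In a half-space take $\hat\vartheta=-x_ne^{-x_n(|s|+|\xi'|^2)^{1/2}}\hat g$, and then use a partition of unity.) Step 2, applied to $x-(0,0,\vartheta)$, gives
\begin{equation}\label{e:half}
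d_*(s)\|x\|\lesssim\|f\|+\|g\|_{H^{1/2}(\Gamma)}+|s|^{1/4}\|g\|_U .
\end{equation}
Now $g=\partial_\nu z$, with $\Delta z=s\theta-f_3$ and $z|_\Gamma=0$. Hence $g=g_1+g_2$, where
\[
\|g_1\|_{H^{1/2}(\Gamma)}\lesssim\|f\|,\qquad\|g_2\|_{H^{3/2}(\Gamma)}\lesssim|s|\|\theta\|_{H^1}\lesssim|s|\big(\|f\|+|s|\|x\|\big).
\]
Expand $g$ in eigenfunctions of $(-\Delta_\Gamma)^{1/2}$ and cut at the eigenvalue $|s|^2$. Estimate the low part by $\|g\|_U$ and the high part by $g_1$ and $g_2$. This gives $\|g\|_{H^{1/2}(\Gamma)}\lesssim|s|\|g\|_U+\|f\|+\|x\|$. Since $d_*(s)\to\infty$, the last term is absorbed in \eqref{e:half} for large $|s|$.
\end{proof}

\subsection{The plate with rotational inertia}

From here to the end of Section~\ref{s:five} we assume $\rho>0$. Green's formula against $M^{-1}f$, $f\in L^2$, shows that
\begin{equation}\label{e:Minv}
\|M^{-1}\Delta q\|\lesssim\|q\|+\|q\|_{L^2(\Gamma)}\lesssim\|q\|^{1/2}\|q\|_{H^1}^{1/2},\qquad q\in H^1 .
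\end{equation}
The map $\cS(w,v,\theta)=(w,v,z)$ is an automorphism of $Y$ and of $\cD(A)$, and $\cS-I$ is compact on $Y$. We have $\cS A\cS^{-1}=A_0+V$, where
\begin{gather*}
A_0(w,v,z)=(v,-M^{-1}\Delta^2w,\Delta z),\\
V(w,v,z)=\big(0,-M^{-1}\Delta(z-v),a\big),\qquad a=-M^{-1}\Delta(q+z-v).
\end{gather*}
The operator $A_0$, with domain $\cD(A)$, is the direct sum of a skew-adjoint operator and the Dirichlet Laplacian. By \eqref{e:Minv},
\begin{equation}\label{e:subordinate}
\|Vx\|\lesssim\|x\|^{1/2}\|A_0x\|^{1/2}.
\end{equation}
Let $\Pi_\theta(w,v,\theta)=(0,0,\theta)$.

\begin{lemma}\label{l:split}
There is a bounded projection $\Pi_p$, commuting with $e^{At}$, such that $\Pi_p-\Pi_\theta$ is compact and $e^{At}$ is analytic on $Y_p=\Pi_pY$, in the sector $|\arg t|<\pi/4$.
\end{lemma}

\begin{proof}
For $2\pi/3\le|\arg s|\le5\pi/6$ we have $\|(s-A_0)^{-1}\|\lesssim|s|^{-1}$, and so $\|V(s-A_0)^{-1}\|\lesssim|s|^{-1/2}$ by \eqref{e:subordinate}. If $|s|$ is large, $s$ is therefore in the resolvent set of $A$, and
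\begin{equation}\label{e:resdiff}
\|\cS(s-A)^{-1}\cS^{-1}-(s-A_0)^{-1}\|\lesssim|s|^{-3/2}.
\end{equation}
Let $S=\{|\arg(-s)|<\pi/4,\ \re s<-\kappa\}$. Choose $\kappa$ large and such that $\partial S$ avoids the discrete spectra of $A$ and $A_0$. Define
\[
E(t)=\frac1{2\pi i}\int_{\partial S}e^{st}(s-A)^{-1}ds,\qquad|\arg t|<\pi/4,
\]
and define $E_0(t)$ likewise from $A_0$. The resolvent identity gives $E(t)E(t')=E(t+t')$, and $E'=AE$. Also $E_0(t)=e^{A_0t}\Pi_0$, where $\Pi_0$ is an orthogonal projection and $\Pi_\theta-\Pi_0$ has finite rank.

By \eqref{e:resdiff}, $\cS E(t)\cS^{-1}-E_0(t)$ converges in norm to a compact operator as $t\to0$ in a smaller sector. Hence $E(t)$ has a strong limit $\Pi_p$, and $\Pi_p-\Pi_\theta$ is compact. The two identities for $E$ show that $\Pi_p$ is a projection and $E(t)=e^{At}\Pi_p=\Pi_pe^{At}$.
\end{proof}

We put $\Pi_h=I-\Pi_p$ and $Y_h=\Pi_hY$.

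\begin{proposition}\label{p:parabolic}
For every $\tau>0$ and $x\in Y_p\cap\cD(A)$ we have $\|e^{A\tau}x\|\le c_\tau\|g\|_{L^2(0,\tau;U)}$.
\end{proposition}

\begin{proof}
We verify \eqref{e:hautus} on $Y_p$ with $d_*=d$. For $|\arg s|\le2\pi/3$ it follows from analyticity. Let $|\arg(-s)|\le\pi/3$, let $|s|$ be large, and put $f=(s-A_0-V)(w,v,z)$.

Since $\dist(s,i\R)\ge|s|/2$, the first two components give
\begin{equation}\label{e:mech}
|s|\big(\|w\|_{H^2}+\|v\|_{H^1}\big)+\|w\|_{H^3}\lesssim\|f\|+\|z\|_{H^1}.
\end{equation}
By \eqref{e:Minv}, $\|a\|\lesssim|s|^{-1/2}(\|f\|+\|z\|_{H^1})+\|z\|$. The third component is $(s-\Delta)z=f_3+a$. Multiplying it by $\bar z$ gives $\|z\|_{H^1}\lesssim|s|^{1/2}\|z\|+\|f\|+\|a\|$. Together these imply
\[
\|a\|\lesssim\|f\|+\|z\|,\qquad\|z\|_{H^1}\lesssim|s|^{1/2}\|z\|+\|f\| .
\]
By Lemma~\ref{l:helm}, after absorbing $\|z\|$, we get $d(s)\|z\|\lesssim\|f\|+\|\partial_\nu z\|_U$. The right hand side of \eqref{e:mech} then has the same bound. This proves \eqref{e:hautus}, and Propositions~\ref{p:eigen} and~\ref{p:criterion} apply.
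\end{proof}

\section{The hyperbolic dynamics}\label{s:four}

\subsection{The bending moment and the energy}

The case $k=0$ of the next lemma is the known hidden regularity of the clamped plate.

\begin{lemma}\label{l:hidden}
Let $T>0$, $\chi\in C_c^\infty(0,\infty)$ and $x\in\cD^\infty$. For $k=0,1,2$,
\[
\|h\|_{L^2(0,T;H^k(\Gamma))}\lesssim\|x\|_k,\qquad\|\chi h\|_{H^{-k}(\R;H^k(\Gamma))}\lesssim\|x\| .
\]
Moreover $\|w_{tt}\|_{L^2(0,T;L^2)}\lesssim\|x\|$.
\end{lemma}

\begin{proof}
Let $\mathcal P=M\partial_t^2+\Delta^2$, and let $N$ be a smooth real vector field equal to $\nu$ on $\Gamma$. Let $\phi$ be smooth, with $\phi=\partial_\nu\phi=0$ on $\Gamma$. Then $N\cdot\nabla\phi\in H^1_0$ and
\[
\re(\Delta^2\phi,N\cdot\nabla\phi)=-\tfrac12\|\Delta\phi\|_U^2+O(\|\phi\|_{H^2}^2).
\]
In $\re\int_0^T(M\phi_{tt},N\cdot\nabla\phi)\,dt$ we integrate by parts in time and then in space. No boundary terms in space appear, since $\nabla\phi_t=0$ on $\Gamma$. We obtain
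\begin{equation}\label{e:mult}
\|\Delta\phi\|_{L^2(0,T;U)}\lesssim\sup_{[0,T]}\big(\|\phi\|_{H^2}+\|\phi_t\|_{H^1}\big)+\|\mathcal P\phi\|_{L^2(0,T;H^{-1})}.
\end{equation}
For $k=0$ take $\phi=w$. Then $\mathcal Pw=-\Delta\theta$, and $\int_0^T\|\nabla\theta\|^2\le\|x\|^2$ by \eqref{e:diss}.

For $k=1,2$ take $\phi=Xw$, where $X$ is a product of $k$ smooth vector fields tangent to $\Gamma$. This $\phi$ satisfies the clamped conditions, and
\[
\mathcal P\phi=-X\Delta\theta+[\Delta^2,X]w-\rho[\Delta,X]w_{tt}.
\]
The $H^{-1}$ norm of the right hand side is at most a constant times $\|\theta\|_{H^{k+1}}+\|w\|_{H^{k+2}}+\|w_{tt}\|_{H^k}$. This is $\lesssim\|x\|_k$ by \eqref{e:ell}. Also $\|\Delta\phi-Xh\|_U\lesssim\|w\|_{H^{k+2}}$. So \eqref{e:mult} gives the first estimate.

The second follows because $h$ is the $k$-th time derivative of the moment associated with $A^{-k}x$. The last follows from $w_{tt}=-M^{-1}\Delta(q+\theta)$ and \eqref{e:Minv}.
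\end{proof}

\begin{lemma}\label{l:energy}
Let $x_j\in Y_h\cap\cD^\infty$, with $\|x_j\|=1$ and $x_j\rightharpoonup0$. Then for every $T>0$, uniformly for $t\in[0,T]$,
\[
\int_0^t\|z_j\|_{H^1}^2\to0,\qquad\|e^{At}x_j\|^2\to e^{-t/\rho},\qquad\int_0^t\|q_j\|^2\to\frac12\int_0^te^{-t'/\rho}dt' .
\]
\end{lemma}

\begin{proof}
If $K$ is compact on $Y_h$, then $Ke^{At}x_j\to0$ uniformly on $[0,T]$. By Lemma~\ref{l:split}, $\Pi_\theta$ is compact on $Y_h$. Hence $\|\theta_j\|$, $\|v_j\|$ and $\|w_j\|_{H^1}$ tend to zero uniformly. We drop the index and write $y=e^{At}x_j$.

From $z_t-\Delta z=w_{tt}$ and Lemma~\ref{l:hidden},
\[
\int_0^T\|\nabla z\|^2\le\tfrac12\|z(0)\|^2+\int_0^T\|w_{tt}\|\,\|z\|\to0 .
\]
Next,
\[
\frac d{dt}\re\big[(v,w)+\rho(\nabla v,\nabla w)\big]=\|v\|^2+\rho\|\nabla v\|^2-\|q\|^2-\re(\theta,q),
\]
and the bracket tends to zero. So $\int_0^t\|q\|^2$ and $\rho\int_0^t\|\nabla v\|^2$ both equal $\frac12\int_0^t\|y\|^2+o(1)$. Since $\theta=z-v$, \eqref{e:diss} gives
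\[
\|y(t)\|^2=1-2\int_0^t\|\nabla v\|^2+o(1)=1-\frac1\rho\int_0^t\|y\|^2+o(1).
\]
Gronwall's lemma completes the proof.
\end{proof}

By density, the limit of $\|e^{At}x_j\|$ is the same for all weakly null unit sequences in $Y_h$. We deduce the following, which includes the backward uniqueness theorem of \cite{lrt01} for this model.

\begin{corollary}\label{c:group}
The operator $e^{At}$ is injective on $Y$, has dense range, and is invertible on $Y_h$.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:energy}, on $Y_h$ it has closed range and finite dimensional kernel. The kernel is invariant under the semigroup, and a continuous semigroup on a finite dimensional space consists of invertible maps. So the kernel is trivial. On $Y_p$ injectivity follows from analyticity. By \eqref{e:diss} the adjoint is injective too, so the range is dense in $Y$. Hence $e^{At}Y_h=Y_h$.
\end{proof}

\subsection{The heat flux}

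Let $\Lambda=\rho^{-1}-\Delta$ with Dirichlet conditions. Given $x\in\cD^\infty$, let $H(t)$ solve $H-\rho\Delta H=0$, $H|_\Gamma=h(t)$. The plate equation says that $(I-\rho\Delta)(\rho w_{tt}-q-\theta)=-(q+\theta)$. Hence
\[
\rho w_{tt}=q+\theta-H-M^{-1}(q+\theta).
\]
Put $\psi=\rho z+w$. Since $z_t-\Delta z=w_{tt}$, we find
\[
\psi_t+\Lambda\psi=-H+f,\qquad\partial_\nu\psi=\rho g,\qquad f:=z+\rho^{-1}\psi-M^{-1}(q+\theta).
\]
Fix $\chi\in C_c^\infty(0,\infty)$ and put $F=\chi f+\chi'\psi$. Let $\hat\psi,\hat H,\hat h,\hat g,\hat F$ denote the Fourier transforms in time of $\chi\psi,\chi H,\chi h,\chi g,F$. Then
\begin{equation}\label{e:psi}
(i\omega+\Lambda)\hat\psi=-\hat H+\hat F,\qquad\partial_\nu\hat\psi=\rho\hat g .
\end{equation}
By \eqref{e:diss}, $\|F\|_{L^2(\R;H^1_0)}\lesssim\|x\|$. Along a sequence as in Lemma~\ref{l:energy} this norm tends to zero, because $w$ and $M^{-1}(q+\theta)$, taken in $H^1_0$, depend compactly on the state.

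We first record an upper bound, of the kind obtained in \cite{bl04,abl05t}.

\begin{lemma}\label{l:direct}
The map $x\mapsto g$ extends to a bounded operator from $Y_h$ to $L^2(0,T;H^r(\Gamma))$ for every $r<1$. It is compact from $Y_h$ to $L^2(0,T;U)$.
\end{lemma}

\begin{proof}
Let $0<\delta<1/2$. Then $\cD(\Lambda^{\delta/2})=H^\delta$ and $\|\hat H\|_{H^\delta}\lesssim\|\hat h\|_U$. By \eqref{e:psi} and the spectral theorem,
\[
\|\hat\psi\|_{H^{2+\delta}}+|\omega|^{\delta/2}\|\hat\psi\|_{H^2}\lesssim\|\hat h\|_U+\|\hat F\|_{H^1}.
\]
By Lemma~\ref{l:hidden}, $\|x\|$ therefore bounds $\chi g$ in $L^2(\R;H^{1/2+\delta}(\Gamma))\cap H^{\delta/2}(\R;U)$. Corollary~\ref{c:group} allows us to translate time and remove $\chi$. Compactness follows from Rellich's theorem.
\end{proof}

The lower bound is the central estimate of this section.

\begin{proposition}\label{p:inverse}
For $x\in\cD^\infty$ and $0<\epsilon<1$, with a constant independent of $\epsilon$,
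\[
\|\chi h\|_{L^2(\R;U)}\lesssim\epsilon^{-1}\|\chi g\|_{H^1(\R;U)}+\epsilon^{-1/2}\|F\|_{L^2(\R;H^1_0)}+\epsilon\|x\| .
\]
\end{proposition}

\begin{proof}
Fix $\omega$. By Green's formula and \eqref{e:psi},
\begin{equation}\label{e:green}
\rho(\hat g,\hat h)_U=-(\Lambda\hat\psi,\hat H)=\big(\Lambda(i\omega+\Lambda)^{-1}(\hat H-\hat F),\hat H\big).
\end{equation}
Put $Q=(\Lambda(|\omega|+\Lambda)^{-1}\hat H,\hat H)$. For $\lambda>0$ and $\omega\ge0$,
\[
(\re-\im)\frac\lambda{i\omega+\lambda}\ge\frac\lambda{\omega+\lambda},\qquad\Big|\frac\lambda{i\omega+\lambda}\Big|\le\frac{\sqrt2\,\lambda}{\omega+\lambda},
\]
and symmetrically for $\omega<0$. So the term of \eqref{e:green} that is quadratic in $\hat H$ has modulus at least $Q/\sqrt2$. By the Cauchy--Schwarz inequality, the term with $\hat F$ is $\lesssim Q^{1/2}\langle\omega\rangle^{-1/2}\|\hat F\|_{H^1}$. Hence
\begin{equation}\label{e:Q}
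Q\lesssim\|\hat g\|_U\|\hat h\|_U+\langle\omega\rangle^{-1}\|\hat F\|_{H^1}^2 .
\end{equation}

Let $\mu=\langle\omega\rangle/\epsilon$ and $b=\Lambda(\mu^2+\Lambda)^{-1}\hat H$. Then $\hat H-b=\mu^2(\mu^2+\Lambda)^{-1}\hat H\in H^1_0$, so $b$ has trace $\hat h$. Since $\mu^2\ge|\omega|$, the spectral theorem gives
\[
\|b\|^2\le Q,\qquad\|\nabla(\hat H-b)\|^2\le\mu^2Q .
\]
By the trace inequality and $\|\hat H\|_{H^1}^2\lesssim\|\hat h\|_U\|\hat h\|_{H^1(\Gamma)}$,
\[
\|\hat h\|_U^2\lesssim\mu\|b\|^2+\mu^{-1}\|\nabla b\|^2\lesssim\mu Q+\mu^{-1}\|\hat h\|_U\|\hat h\|_{H^1(\Gamma)}.
\]
Insert \eqref{e:Q} and apply Young's inequality:
\[
\|\hat h\|_U^2\lesssim\epsilon^{-2}\langle\omega\rangle^2\|\hat g\|_U^2+\epsilon^{-1}\|\hat F\|_{H^1}^2+\epsilon^2\langle\omega\rangle^{-2}\|\hat h\|_{H^1(\Gamma)}^2 .
\]
Now integrate in $\omega$ and use Lemma~\ref{l:hidden} with $k=1$.
\end{proof}

\begin{proposition}\label{p:hyperbolic}
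Let $I\subset(0,\infty)$ be a bounded open interval of length greater than $\sqrt\rho\,T_\Omega$. Then
\[
\|x\|\lesssim\|g\|_{H^1(I;U)}+\|x\|_{-1},\qquad x\in Y_h\cap\cD^\infty .
\]
\end{proposition}

\begin{proof}
If not, there is a sequence with $\|x_j\|=1$, $\|x_j\|_{-1}\to0$ and $g_j\to0$ in $H^1(I;U)$. It is weakly null, so Lemma~\ref{l:energy} applies. We drop the index. Choose a compact interval $I'\subset I$ longer than $\sqrt\rho\,T_\Omega$, and $\chi\in C_c^\infty(I)$ equal to $1$ on $I'$. Proposition~\ref{p:inverse} gives $\chi h\to0$ in $L^2(\R;U)$.

A tilde will denote the quantities associated with $A^{-1}x$, so that $\tilde q_t=q$, $\tilde z_t=z$ and $\tilde h_t=h$. As $A^{-1}x\to0$, we have $\tilde q\to0$ in $L^2(I\times\Omega)$, and $\tilde h\to0$ in $L^2(I;U)$ by Lemma~\ref{l:hidden}. Thus $\chi\tilde h\to0$ in $H^1(\R;U)$. Lemma~\ref{l:hidden}, applied to $A^{-2}x$ with $k=2$, shows that $\chi\tilde h$ is bounded in $H^{-1}(\R;H^2(\Gamma))$. By interpolation,
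\begin{equation}\label{e:dirichlet}
\chi\tilde h\to0\qquad\text{in }H^1(\R\times\Gamma).
\end{equation}
By \eqref{e:three}, $\Delta(\tilde q-\rho\tilde w_{tt}-\tilde w_t)=-z$. The function in parentheses has the same Cauchy data on $\Gamma$ as $\tilde q$. The Dirichlet-to-Neumann map has order one, so
\begin{equation}\label{e:neumann}
\|\partial_\nu\tilde q\|_U\lesssim\|\tilde h\|_{H^1(\Gamma)}+\|z\|\to0\qquad\text{in }L^2(I').
\end{equation}
Again by \eqref{e:three}, $\phi=e^{t/(2\rho)}\tilde q$ satisfies
\[
\rho\phi_{tt}-\Delta\phi=e^{t/(2\rho)}\big(z+\tilde q/(4\rho)\big)\to0\qquad\text{in }L^2(I\times\Omega).
\]

Let $\phi^1$ solve this equation on $I$, with zero initial data and boundary value $\chi\phi|_\Gamma$. By \cite[Theorem~2.1]{llt86}, the energy of $\phi^1$ and the $L^2$ norm of $\partial_\nu\phi^1$ are bounded in terms of the $L^2$ norm of the source and the $H^1(I\times\Gamma)$ norm of the boundary value. By \eqref{e:dirichlet} they tend to zero. On $I'$ the difference $\phi-\phi^1$ solves the homogeneous Dirichlet problem for $\rho\partial_t^2-\Delta$. Its normal derivative tends to zero by \eqref{e:neumann}, and so does its energy, by \eqref{e:wave} after rescaling time.

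It follows that $\phi_t\to0$, and hence $q=\tilde q_t\to0$, in $L^2(I'\times\Omega)$. This contradicts the last limit in Lemma~\ref{l:energy}.
\end{proof}

\section{Controllability and its sharpness}\label{s:five}

\subsection{Joining the two dynamics}

\begin{theorem}[Statement S2 of Theorem~\ref{t:main}]
If $T>\sqrt\rho\,T_\Omega$, then \eqref{e:obs} holds with $\beta=1$.
\end{theorem}

\begin{proof}
1. Choose $\tau>0$ with $T-2\tau>\sqrt\rho\,T_\Omega$, and let $I=(2\tau,T)$. The operator $\cQ=\Pi_h+e^{A\tau}\Pi_p$ is injective. For $x\in\cD^\infty$ write $x=x_h+x_p$ and $g=g_h+g_p$ accordingly. By analyticity and Lemma~\ref{l:direct},
\begin{equation}\label{e:lower}
\|g_p\|_{H^2(I;U)}+\|g_h\|_{L^2(0,T;U)}\lesssim\|\cQ x\| .
\end{equation}
Proposition~\ref{p:parabolic}, with $\tau/2$, and Proposition~\ref{p:hyperbolic}, applied to $Ax_h$, give
\[
\|e^{A\tau}x_p\|_1\lesssim\|g_p\|_{L^2(0,\tau;U)},\qquad\|x_h\|_1\lesssim\|g_h\|_{H^2(I;U)}+\|x_h\| .
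\]
Hence $\|\cQ x\|_1\lesssim\|g\|_{H^2(0,T;U)}+\|\cQ x\|$. Moreover $\|g\|_{H^2(0,T;U)}\lesssim\|g''\|_{L^2(0,T;U)}+\|g\|_{L^2(I;U)}$. Using \eqref{e:lower} once more,
\begin{equation}\label{e:star}
\|\cQ x\|_1\lesssim\|g''\|_{L^2(0,T;U)}+\|\cQ x\|,\qquad x\in\cD^\infty .
\end{equation}

2. Let $\mathcal Z_T$ be the space of all $x\in\cD^\infty$ with $g=0$ on $(0,T)$. By \eqref{e:star} and the compactness of $A^{-1}$, $\cQ\mathcal Z_T$ is finite dimensional, and hence so is $\mathcal Z_T$. It is invariant under $A$, and by Proposition~\ref{p:eigen} it contains no eigenvector. Thus $\mathcal Z_T=\{0\}$ for every $T>\sqrt\rho\,T_\Omega$.

3. We remove the last term of \eqref{e:star}. Suppose that $\|\cQ x_j\|_1=1$ and $g_j''\to0$ in $L^2(0,T;U)$. A subsequence of $\cQ x_j$ converges in $Y$. By \eqref{e:star} it converges in $\cD(A)$, to some $\xi\ne0$. Then $e^{A\tau}x_j$ converges in $\cD(A)$ to $\xi_1=\Pi_p\xi+e^{A\tau}\Pi_h\xi$, and $\xi_1\ne0$ by Corollary~\ref{c:group}.

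The function $t\mapsto\cC e^{At}\xi_1$ is affine on $(0,T-\tau)$. So for $\eta\in C_c^\infty(0,\tau)$,
\[
A^2\int\eta(t)e^{At}\xi_1\,dt=\int\eta''(t)e^{At}\xi_1\,dt\in\mathcal Z_{T-2\tau}=\{0\}.
\]
Letting $\eta$ approach the Dirac mass at $0$ gives $\xi_1=0$, a contradiction.

Therefore $\|e^{AT}x\|_1\lesssim\|\cQ x\|_1\lesssim\|g''\|_{L^2(0,T;U)}$. Replace $x$ by $A^{-2}x$ and use the density of $\cD^\infty$ in $\cD(A)$.
\end{proof}

\begin{proof}[Proof of Statement S3]
By S2 and linearity, every element of $\mathcal R=e^{AT}\cD(A)$ can be reached from $y_0$. By Corollary~\ref{c:group}, $\mathcal R$ is dense in $\cD(A)$ and contains $\cD_h=Y_h\cap\cD(A)$.

Let $\pi$ be the projection of $\cD(A)$ onto the mechanical components, with range $W=(H^3\cap H^2_0)\times H^2_0$. Define $\iota:W\to\cD(A)$ by $\iota(w,v)=(w,v,-v)$. Then $\Pi_\theta A\iota=0$. So $A\Pi_p\iota=(\Pi_p-\Pi_\theta)A\iota$ is compact, and $\pi\Pi_h\iota$ is a compact perturbation of the identity on $W$. Hence $\pi\cD_h$ is closed and of finite codimension.

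Since $\pi\mathcal R$ is dense, $\pi$ maps $\cD_h+E$ onto $W$ for some finite dimensional $E\subset\mathcal R$. It therefore has a bounded right inverse $r$ with values in $\mathcal R$. Let $y^1$ be the target and take $y'\in\mathcal R$ close to $y^1$ in $\cD(A)$. The state $y'+r\pi(y^1-y')$ lies in $\mathcal R$, has the required mechanical part, and is close to $y^1$.
\end{proof}

\subsection{The control time}

\begin{proof}[Proof of Statement S4]
Choose $\bx_0$ and a unit vector $\xi_0$ such that $\bx(t)=\bx_0+t\xi_0/\sqrt\rho$ lies in $\Omega$ for $0\le t\le T$. The function $e^{i\bx\cdot\xi+st}\big(1,-s|\xi|^2/(s+|\xi|^2)\big)$ solves the two equations of \eqref{e:system} when $p(-|\xi|^2)=0$, with $p$ as in \eqref{e:p}. With $\varepsilon=1/|\xi|$ and $\varsigma=\varepsilon s$, this condition is
\[
(1+\varepsilon\varsigma)(1+\rho\varsigma^2+\varepsilon\varsigma)+\varepsilon^3\varsigma^3=0 .
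\]
For large $|\xi|$ it has a root $s(\xi)=-i|\xi|/\sqrt\rho+b(1/|\xi|)$, with $b$ analytic at $0$. For $0\ne\alpha\in C_c^\infty(\R^n)$ and large $k$, put
\[
(w,\theta)=\int e^{i(\bx-\bx_0)\cdot\xi+ts(\xi)}\Big(1,\frac{-s(\xi)|\xi|^2}{s(\xi)+|\xi|^2}\Big)\,\alpha\Big(\frac{\xi-k\xi_0}{\sqrt k}\Big)\,d\xi .
\]
Substitute $\xi=k\xi_0+\sqrt k\,\eta$. Up to a purely imaginary term independent of $\eta$, the exponent becomes $i\sqrt k\,\eta\cdot(\bx-\bx(t))$ plus a function bounded in $C^\infty$ on the support of $\alpha$. Integration by parts shows that $w$, $\theta$ and their derivatives are $O(k^{-\infty})$, and rapidly decreasing in $\bx$, outside any neighbourhood of the segment, for $0\le t\le T$.

Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the segment, and let $y^k=\chi\,(w,w_t,\theta)$. Then $(y^k)'-Ay^k=O(k^{-\infty})$ in $C^1([0,T];Y)$. By Duhamel's formula, $e^{At}y^k(0)-y^k(t)=O(k^{-\infty})$ in $C([0,T];\cD(A))$. The observation of $x=y^k(0)$ is therefore $O(k^{-\infty})$.

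On the other hand $\|y^k(T)\|\gtrsim1$ by Plancherel's theorem, and $\|y^k(T)\|_1\lesssim k^N$ for some $N$. The moment inequality $\|y\|^2\lesssim\|y\|_1\|y\|_{-1}$ gives $\|e^{AT}x\|_{-1}\gtrsim k^{-N}$. So \eqref{e:obs} fails for $\beta=1$.
\end{proof}

\subsection{The regularity of the data}

\begin{proof}[Proof of Statement S5]
Suppose that \eqref{e:obs} holds with some $\beta<1$. By Corollary~\ref{c:group}, $\|(-A)^{-\beta}x\|\lesssim\|g\|_{L^2(0,T;U)}$ on $Y_h\cap\cD(A)$. We contradict this by counting dimensions.

Fix $0\ne\phi\in C_c^\infty(\R^n)$. For large $k$, let $W_k$ be the span of at least $ck^n$ translates of $\phi(k\,\cdot)$ with disjoint supports in $\Omega$. For $x^0=(w,0,0)$ with $w\in W_k$ we have $\|x^0\|_1\lesssim k\|x^0\|$ and $\|w\|_{H^1}\lesssim k^{-1}\|x^0\|$. The latter bound and the compactness of $\Pi_p-\Pi_\theta$ give $\|\Pi_px^0\|=o(1)\|x^0\|$ as $k\to\infty$.

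Take $0\le\eta\in C_c^\infty(0,\delta)$ with integral $1$, and put
\[
x=\int_0^\infty k\eta(kt)\,e^{At}\Pi_hx^0\,dt .
\]
Then $\|x-\Pi_hx^0\|\lesssim\delta\|x^0\|$. For $\delta$ small and fixed, and $k$ large, we get $\|x\|\ge\|x^0\|/2$ and $\|x\|_m\le c_mk^m\|x^0\|$ for all $m\ge0$. The moment inequality $\|x\|^{1+\beta}\lesssim\|(-A)^{-\beta}x\|\,\|x\|_1^\beta$ now yields
\begin{equation}\label{e:count}
\|x^0\|\lesssim k^\beta\|g\|_{L^2(0,T;U)}.
\end{equation}

Choose $b,r\in(0,1)$ with $br>\beta$, then $0<\varepsilon<1-b$, and then an integer $m>\beta/\varepsilon$. Let $E_k\subset L^2(0,T;U)$ be spanned by the products of polynomials in $t$ of degree at most $k^{1+\varepsilon}$ with eigenfunctions of $-\Delta_\Gamma$ of eigenvalue at most $k^{2b}$. By Weyl's law, $\dim E_k\lesssim k^{1+\varepsilon+(n-1)b}=o(k^n)$. So there is $x^0\ne0$ for which $g\perp E_k$. By Jackson's approximation theorem and Lemma~\ref{l:direct},
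\begin{align*}
\|g\|_{L^2(0,T;U)}&\lesssim k^{-m(1+\varepsilon)}\|g\|_{H^m(0,T;U)}+k^{-br}\|g\|_{L^2(0,T;H^r(\Gamma))}\\
&\lesssim(k^{-m\varepsilon}+k^{-br})\|x^0\| .
\end{align*}
This contradicts \eqref{e:count} for large $k$.
\end{proof}

\section{Illustration: the LQ-problem with a prescribed decay rate}\label{s:six}

We again allow $\rho\ge0$, and set $Y_p=Y$, $Y_h=\{0\}$ when $\rho=0$. For $\sigma=0$, minimizing $J_\sigma$ is the problem of \cite[Section~5]{abl13}, up to an equivalent norm. For $\sigma>0$ it is the same problem for $A+\sigma$, which need not be stable.

\begin{lemma}\label{l:L}
If $y_0\in Y$ and $u\in L^2(0,T;U)$, then $y\in L^2(0,T;Y)$.
\end{lemma}

\begin{proof}
By duality and \eqref{e:diss}, we need the map $\phi\mapsto\int_\cdot^T\cC e^{A(t-\cdot)}\phi(t)\,dt$ to be bounded from $L^2(0,T;Y)$ to $L^2(0,T;U)$. For $\Pi_p\phi$ this follows from the maximal $L^2$ regularity of analytic semigroups on Hilbert spaces. For $\Pi_h\phi$ it follows from Lemma~\ref{l:direct} and Minkowski's inequality.
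\end{proof}

\begin{proof}[Proof of Statement S6]
1. By Lemma~\ref{l:L}, a control which brings $y_0$ to rest and vanishes afterwards has finite cost for every $\sigma$. With S1 and S2, this settles the case $\rho=0$ and the case $y_0\in\cD(A)$.

2. Let $\rho>0$ and $2\rho\sigma<1$. For $t>0$ the operator $e^{At}\Pi_p$ is compact. By Lemma~\ref{l:energy}, the essential norm of $e^{At}$ is then $\lesssim e^{-t/(2\rho)}$. Hence $Y$ is the direct sum of a finite dimensional subspace of $\cD(A)$ and a subspace on which $\|e^{At}\|\lesssim e^{-\sigma't}$, for some $\sigma'>\sigma$ \cite[Corollary~IV.2.11, Theorem~V.3.1]{en00}. Steer the first component of $y_0$ to rest and let the second evolve freely. The cost is finite.

3. By monotonicity in $\sigma$, it remains to exclude finite cost for all $y_0\in Y$ when $\sigma=1/(2\rho)$. Suppose it holds. The triples $(y_0,u,y)$ of finite cost form a Hilbert space which projects onto $Y$. By the open mapping theorem there is $K$ such that every $y_0$ admits a control with $J_\sigma(u)\le K\|y_0\|^2$.

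Fix $T>0$ and an orthonormal sequence $x_j\in Y_h\cap\cD^\infty$. Let $(u_j,y_j)$ be such a pair for $y_0=\cJ e^{AT}x_j$. For almost every $t<T$,
\[
\big(y_j(t),\cJ e^{A(T-t)}x_j\big)=\|e^{AT}x_j\|^2-\int_0^t\big(u_j(t'),g_j(T-t')\big)_U\,dt' .
\]
The integral tends to zero, by the compactness in Lemma~\ref{l:direct}. Lemma~\ref{l:energy} then gives $\liminf\|y_j(t)\|\ge e^{-\sigma T}e^{-\sigma t}$. By Fatou's lemma,
\[
Te^{-2\sigma T}\le\liminf J_\sigma(u_j)\le Ke^{-2\sigma T}.
\]
This is false for $T>K$.
\end{proof}

For instance, a circular plate of radius $R$ with $\rho>0$ can be stopped from every state in $\cD(A)$ in any time greater than $2R\sqrt\rho$, and in no time less than $2R\sqrt\rho$. For general data of finite energy, the supremum of the admissible rates $\sigma$ is $1/(2\rho)$, whatever the shape of the plate.

\appendix
\section{Appendix}\label{a:one}

\begin{proof}[Proof of Proposition~\ref{p:criterion}]
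1. Estimate \eqref{e:hautus} holds for all $s\in\C$. Otherwise there are $s_j\to s$ and unit vectors $x_j$ with $(s_j-A)x_j\to0$ and $\cC x_j\to0$. By compactness, a subsequence converges in $\cD(A)$ to an eigenvector annihilated by $\cC$.

Let $\mathcal H=X\times U\times U$ and $\mathcal T(s)x=((s-A)x,\cC x,s\cC x)$. Since $d_*(s)\lesssim\langle s\rangle$, there is $K$ such that
\begin{equation}\label{e:T}
\|x\|+\|\mathcal T'(s)x\|\le m(s)\|\mathcal T(s)x\|,\qquad m:=K/d_* .
\end{equation}

2. We construct a weight. Let $\upsilon(s)=1+\langle s\rangle+\re s\ge1$. Direct computation gives
\[
\Delta\upsilon\ge\langle s\rangle^{-1},\qquad|\nabla\upsilon|^2\le2\upsilon\langle s\rangle^{-1},\qquad\upsilon\langle s\rangle\lesssim d(s)^2 .
\]
Hence $\Delta\upsilon^{3/4}\ge\frac38\upsilon^{-1/4}\langle s\rangle^{-1}\gtrsim d(s)^{-2}$. The function $\langle s\rangle^{1/2}$ is subharmonic. So, for large $c$,
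\[
\varphi(s)=\langle s\rangle^{1/2}+c\sum_j\upsilon(s/k_j)^{3/4}
\]
satisfies $\partial\bar\partial\varphi\ge2m^2$, $\int e^{-\varphi}<\infty$ and $\varphi\lesssim\langle s\rangle^{3/4}$.

3. We construct an entire left inverse of $\mathcal T$. Let $D$ be a disc centred at $0$, and let $\|\cdot\|_\varphi$ be the norm of $L^2(D,e^{-\varphi};\mathcal H)$. The formal adjoint of $\partial$ is $\delta=-\bar\partial+\bar\partial\varphi$, and $[\partial,\delta]=\partial\bar\partial\varphi$. Therefore $\|\delta v\|_\varphi^2\ge2\|mv\|_\varphi^2$ for $v\in C_c^\infty(D;\mathcal H)$. If $\xi\in L^2(D;\cD(A))$ is antiholomorphic, then $\partial(\mathcal T\xi)=\mathcal T'\xi$, and \eqref{e:T} gives
\[
\|\mathcal T\xi+\delta v\|_\varphi^2\ge\|\mathcal T\xi\|_\varphi^2-2\|\mathcal T\xi\|_\varphi\|mv\|_\varphi+2\|mv\|_\varphi^2\ge\tfrac12\|\mathcal T\xi\|_\varphi^2 .
\]
For $y\in X$, the functional $\mathcal T\xi+\delta v\mapsto\int_D(\xi,y)e^{-\varphi}$ is thus well defined. By \eqref{e:T} its norm is $\lesssim\|y\|$, uniformly in $D$. Represent it by $\ell\in L^2(D,e^{-\varphi};\mathcal H)$, with $\|\ell\|_\varphi\lesssim\|y\|$.

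Taking $\xi=0$ shows that $\partial\ell=0$. For $x\in\cD(A)$, the function $\Phi(s)=(\mathcal T(s)x,\ell(s))-(x,y)$ is then holomorphic and square integrable on $D$. Taking $\xi=\bar\Phi x$ and $v=0$ shows that $\Phi=0$.

Let $D$ increase to $\C$ and pass to a weak limit. We obtain an antiholomorphic $\ell$ on $\C$ with $(\mathcal T(s)x,\ell(s))=(x,y)$ for all $s$ and $x$, and $\|\ell\|_\varphi\lesssim\|y\|$. The solution $\ell_y$ of least norm depends linearly on $y$. By the mean value property, $\|\ell_y(s)\|\lesssim e^{c|s|^{3/4}}\|y\|$. The adjoint of $y\mapsto\ell_y(s)$ is an entire left inverse of $\mathcal T(s)$ with the same growth.

4. By Step 3 and Cauchy's estimates, there are $a_j\in\cL(X)$ and $b_j\in\cL(U,X)$ with $\|a_j\|+\|b_j\|\le c^{j+1}(j!)^{-4/3}$ and
\[
\Big(\sum_ja_js^j\Big)(s-A)+\Big(\sum_jb_js^j\Big)\cC=I\qquad\text{on }\cD(A).
\]
That is, $a_{j-1}-a_jA+b_j\cC=\delta_{j0}I$, with $a_{-1}=0$.

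Let $y(t)=e^{At}x$ and $g=\cC y$. By analyticity, $\|A^jy(t)\|\le c^{j+1}j!\,\|x\|$ on compact subsets of $(0,\infty)$. Apply the $j$-th identity to $A^jy(t)$ and sum over $j$. The terms with $a_j$ telescope, and
\[
y(t)=\sum_jb_j\,g^{(j)}(t),
\]
locally uniformly for $t>0$. Choose $\eta\in C_c^\infty(0,\tau)$ of Gevrey order $5/4$ with integral $1$. Then
\[
e^{A\tau}x=\int_0^\tau\eta(t)e^{A(\tau-t)}y(t)\,dt=\sum_j(-1)^j\int_0^\tau\partial_t^j\big[\eta(t)e^{A(\tau-t)}\big]\,b_j\,g(t)\,dt .
\]
The $j$-th derivative of the bracket has norm at most $c^{j+1}(j!)^{5/4}$. Since $5/4<4/3$, the series is bounded by $c_\tau\|g\|_{L^2(0,\tau;U)}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abl05} P.~Acquistapace, F.~Bucci, I.~Lasiecka, Optimal boundary control and Riccati theory for abstract dynamics motivated by hybrid systems of PDEs, Adv. Differential Equations 10 (2005), 1389--1436.

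\bibitem{abl05t} P.~Acquistapace, F.~Bucci, I.~Lasiecka, A trace regularity result for thermoelastic equations with application to optimal boundary control, J. Math. Anal. Appl. 310 (2005), 262--277.

\bibitem{abl13} P.~Acquistapace, F.~Bucci, I.~Lasiecka, A theory of the infinite horizon LQ-problem for composite systems of PDEs with boundary control, SIAM J. Math. Anal. 45 (2013), 1825--1870; arXiv:1202.5890.

\bibitem{abl13x} F.~Alabau-Boussouira, M.~L\'eautaud, Indirect controllability of locally coupled wave-type systems and applications, J. Math. Pures Appl. 99 (2013), 544--576.

\bibitem{av00} G.~Avalos, Exact controllability of a thermoelastic system with control in the thermal component only, Differential Integral Equations 13 (2000), 613--630.

\bibitem{al97} G.~Avalos, I.~Lasiecka, Exponential stability of a thermoelastic system without mechanical dissipation, Rend. Istit. Mat. Univ. Trieste 28 (1997), suppl., 1--28.

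\bibitem{al00} G.~Avalos, I.~Lasiecka, Boundary controllability of thermoelastic plates via the free boundary conditions, SIAM J. Control Optim. 38 (2000), 337--383.

\bibitem{blr92} C.~Bardos, G.~Lebeau, J.~Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992), 1024--1065.

\bibitem{bbgo14} A.~Benabdallah, F.~Boyer, M.~Gonz\'alez-Burgos, G.~Olive, Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains, SIAM J. Control Optim. 52 (2014), 2970--3001.

\bibitem{bn02} A.~Benabdallah, M.~G.~Naso, Null controllability of a thermoelastic plate, Abstr. Appl. Anal. 7 (2002), 585--599.

\bibitem{bl04} F.~Bucci, I.~Lasiecka, Singular estimates and Riccati theory for thermoelastic plate models with boundary thermal control, Dyn. Contin. Discrete Impuls. Syst. Ser. A 11 (2004), 545--568.

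\bibitem{tz96} L.~de Teresa, E.~Zuazua, Controllability of the linear system of thermoelastic plates, Adv. Differential Equations 1 (1996), 369--402.

\bibitem{dm12} T.~Duyckaerts, L.~Miller, Resolvent conditions for the control of parabolic equations, J. Funct. Anal. 263 (2012), 3641--3673.

\bibitem{elt00} M.~Eller, I.~Lasiecka, R.~Triggiani, Simultaneous exact/approximate boundary controllability of thermo-elastic plates with variable thermal coefficient and moment control, J. Math. Anal. Appl. 251 (2000), 452--478.

\bibitem{en00} K.-J.~Engel, R.~Nagel, One-Parameter Semigroups for Linear Evolution Equations, Springer, 2000.

\bibitem{hz97} S.~W.~Hansen, B.-Y.~Zhang, Boundary control of a linear thermoelastic beam, J. Math. Anal. Appl. 210 (1997), 182--205.

\bibitem{ko94} V.~Komornik, Exact Controllability and Stabilization: The Multiplier Method, Masson--Wiley, 1994.

\bibitem{llt86} I.~Lasiecka, J.-L.~Lions, R.~Triggiani, Non homogeneous boundary value problems for second order hyperbolic operators, J. Math. Pures Appl. 65 (1986), 149--192.

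\bibitem{lrt01} I.~Lasiecka, M.~Renardy, R.~Triggiani, Backward uniqueness for thermoelastic plates with rotational forces, Semigroup Forum 62 (2001), 217--242.

\bibitem{ls06} I.~Lasiecka, T.~I.~Seidman, Blowup estimates for observability of a thermoelastic system, Asymptot. Anal. 50 (2006), 93--120.

\bibitem{lt00} I.~Lasiecka, R.~Triggiani, Structural decomposition of thermo-elastic semigroups with rotational forces, Semigroup Forum 60 (2000), 16--66.

\bibitem{lz98} G.~Lebeau, E.~Zuazua, Null-controllability of a system of linear thermoelasticity, Arch. Rational Mech. Anal. 141 (1998), 297--329.

\bibitem{lpt26} H.~Lhachemi, C.~Prieur, E.~Tr\'elat, Controllability of wave-heat and heat-wave cascades, arXiv:2601.18212.

\bibitem{lr95} Z.-Y.~Liu, M.~Renardy, A note on the equations of a thermoelastic plate, Appl. Math. Lett. 8 (1995), no.~3, 1--6.

\bibitem{mrr14} P.~Martin, L.~Rosier, P.~Rouchon, Null controllability of the heat equation using flatness, Automatica 50 (2014), 3067--3076.

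\bibitem{mi07} L.~Miller, On the cost of fast controls for thermoelastic plates, Asymptot. Anal. 51 (2007), 93--100.

\bibitem{ol26} G.~Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790.

\bibitem{rs91} B.~P.~Rynne, B.~D.~Sleeman, The interior transmission problem and inverse scattering from inhomogeneous media, SIAM J. Math. Anal. 22 (1991), 1755--1762.

\bibitem{sk72} H.~Skoda, Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids, Ann. Sci. \'Ecole Norm. Sup. 5 (1972), 545--579.

\bibitem{tw09} S.~Treil, B.~D.~Wick, Analytic projections, the corona problem and geometry of holomorphic vector bundles, J. Amer. Math. Soc. 22 (2009), 55--76.

\bibitem{tuw09} M.~Tucsnak, G.~Weiss, Observation and Control for Operator Semigroups, Birkh\"auser, 2009.

\end{thebibliography}

\end{document}
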